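\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\what}{\widehat}

\begin{document}

\title{Nearly optimal compression of the past\\ for change point detection in high-dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Window-based change point methods must keep a record of the past. We determine, up to logarithmic factors, how many bits this record needs. Consider independent mean-zero Gaussian observations in dimension $p$ with arbitrary unknown covariance matrices, two windows of length $n_w$, and a change of size $\psi$ in the largest standardized entry. The answer is
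\[
1+\frac{p\,\min(p,\psi^{-2})}{n_w\psi^2},
\]
provided that $\psi$ is below a small constant and $n_w\psi^2$ exceeds a multiple of $\log p$. The current window and a shared random seed are not counted. For fixed $\psi$ and $n_w\ge p$, polylogarithmically many bits therefore suffice to detect a change in any of the $p^2$ entries. The test runs in polynomial time. It rests on an approximate matrix square root that is Lipschitz from the maximum norm to the Frobenius norm with a constant of order $\sqrt p\log p$ at fixed accuracy. The method extends to multiple change points at least four windows apart, and its localization error is unaffected by the compression. For arbitrary distributions monitored through a finite family of events, we show that for fixed small $\psi$ the size of the record is governed by the dual Vapnik--Chervonenkis dimension of the family.
\end{abstract}

\section{Introduction}

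High-dimensional data often arrive in batches, such as trading days, production lots or runs of a laboratory assay. A change in the dependence among the variables may occur between two batches. It can then be found only by comparing the new batch with whatever was retained from the old one. When many processes are monitored, or when batches are collected at different sites, the cost of storing or sending this record matters.

Let $X_1,\ldots,X_n$ be independent with $X_i\sim N_p(0,\Sigma_i)$. The change points $1<i_1<\cdots<i_{K_0}\le n$ are the indices $i$ with $\Sigma_{i-1}\ne\Sigma_i$, and we put $i_0=1$ and $i_{K_0+1}=n+1$. The size of a change is measured by
\[
\Delta(\Sigma,\Sigma')=\max_{i,j}\frac{|\sigma_{ij}-\sigma'_{ij}|}{(\sigma_{ii}\sigma_{jj}+\sigma'_{ii}\sigma'_{jj})^{1/2}} .
\]
Kim, Lee and Lin (2024) analyzed this problem with the maximum pairwise Bayes factors of Lee, Lin and Dunson (2021) and Lee, You and Lin (2024). Their method compares two adjacent windows of length $n_w$, one pair of variables at a time. It detects changes of size $\psi$ once $n_w\psi^2$ exceeds a multiple of $\log(n_w\vee p)$, and it needs no sparsity of the covariance or precision matrices. However, it uses the Gram matrix of the earlier window, which amounts to about $p(p\wedge n_w)$ numbers. The authors name computational cost as their first direction for future work, and suggest retaining only some variables or pairs during calibration. This leads to a more basic question. If nothing is assumed about the baseline covariance, how much of the past does \emph{any} method have to retain?

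We call the retained string of $S$ bits a \emph{digest}. In this paper we show that, up to logarithmic factors, the optimal size of a digest is
\begin{equation}\label{eq:rate}
1+\frac{D_{p,\psi}}{n_w\psi^2},\qquad D_{p,\psi}:=p\,(p\wedge\psi^{-2}),
\end{equation}
whenever $\psi\le 1/60$ and $n_w\psi^2\ge C\log p$. Only the bits carried from one window to the next are counted. A procedure may use the whole current window, as well as a random seed that is shared by all windows and is independent of the data.

By \eqref{eq:rate}, a longer window can be summarized by a \emph{shorter} digest, even when $n_w\ll p$. For example, suppose that $n_w\le p$ and $S=fn_wp$ with $f<1$. Keeping a subsample reduces the effective sample size to about $fn_w$. The optimal digest reduces it only to about $\sqrt f\,n_w$.

This paper makes three contributions. The first is a polynomial-time test that attains \eqref{eq:rate} for all covariance matrices, together with an estimator of well-separated change points (Theorems \ref{thm:test} and \ref{thm:est}). The main new tool is a stable approximate square root of correlation matrices (Theorem \ref{thm:root}). The second is a lower bound that matches up to logarithmic factors and allows interaction between the windows (Theorems \ref{thm:lb} and \ref{thm:lbcp}). The third is a distribution-free theory in which the pairs of variables are replaced by any finite family of events. For fixed small $\psi$, the role of $p$ is then played by the dual Vapnik--Chervonenkis (VC) dimension (Theorems \ref{thm:gen} and \ref{thm:genlb}). The general test is not computationally efficient.

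Section \ref{sec:cov} treats covariance matrices, and Section \ref{sec:gen} treats general distributions. Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\subsection{Notation}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. For a vector or a matrix, $|\cdot|_q$ is the entrywise $\ell_q$-norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The set of $p\times p$ correlation matrices, singular ones included, is $\calC_p$. Covariance matrices are only required to have positive diagonal entries. The letters $C$ and $c$ denote positive universal constants whose values may change. Throughout, $p\ge2$, $0<\psi\le1$ and $0<\alpha\le1/2$.

\section{Change point detection in covariance structure}\label{sec:cov}

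\subsection{Testing the existence of a change point in covariance structure}\label{subsec:test}

We begin with two independent samples, of sizes $n_1$ and $n_2$, from $N_p(0,\Sigma)$ and $N_p(0,\Sigma')$. Put $n_*=n_1\wedge n_2$ and consider
\begin{equation}\label{eq:hyp}
H_0:\Sigma=\Sigma'\qquad\text{versus}\qquad H_1:\Delta(\Sigma,\Sigma')\ge\psi .
\end{equation}
An \emph{$S$-bit test} computes a digest of at most $S$ bits from the first sample and the seed. It then decides using the digest, the second sample and the seed. It has \emph{error at most $\alpha$} if it errs with probability at most $\alpha$ for every $(\Sigma,\Sigma')$ in $H_0$ or $H_1$.

Our plan is to replace each window by a short synthetic window with nearly the same correlations. If the two synthetic windows are close under $H_0$, then the earlier one can be recovered from the later one and a few measurements. A synthetic window is obtained by applying a square root of the sample correlation matrix to Gaussian noise taken from the seed. The usual square root is too unstable for this purpose. When $\Sigma=I_p$ and $n_1,n_2\ll p$, the two sample correlation matrices are close entrywise, but their ranges are almost orthogonal.

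We therefore regularize. For $\eta>0$ and $R\in\calC_p$, let $q=2\lceil\log p\rceil$ and define
\begin{equation}\label{eq:root}
M_\eta(R)=\argmin_{M\in\calC_p}\Big\{\tr(M\log M)+\frac{p\log p}{\eta^2}\,|M-R|_q^2\Big\},\qquad A_\eta(R)=M_\eta(R)^{1/2}.
\end{equation}
The objective is continuous and strictly convex, so the minimizer exists and is unique.

\begin{theorem}\label{thm:root}
For all $R,R'\in\calC_p$ and $\eta>0$,
\[
\|A_\eta(R)^2-R\|_{\max}\le\eta,\qquad
\|A_\eta(R)-A_\eta(R')\|_F\le\frac{6\sqrt p\,\log p}{\eta}\,\|R-R'\|_{\max}.
\]
\end{theorem}

For comparison, the identity map on $\calC_p$ has a Lipschitz constant of order $p$ between the same two norms. The saving in \eqref{eq:rate} comes from replacing $p$ by $\sqrt p/\eta$.

We now describe the test for $\psi^2\ge1/p$. Let $L=\log(p/\alpha)$. For large universal constants $C_0$ and $C_1$, set
\begin{gather*}
\gamma=\psi/4,\qquad \eta=\gamma/8,\qquad \epsilon=C_0\sqrt{L/n_*},\qquad r=6\sqrt p\,(\log p)\,\epsilon/\eta,\\
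m=\lceil C_1L/\gamma^2\rceil,\qquad B=\lceil C_1L+100\,mr^2\rceil .
\end{gather*}
The seed provides independent $m\times p$ matrices $G,Z_1,\ldots,Z_B$. The entries of $G$ are i.i.d.\ $N(0,1/m)$, and those of each $Z_k$ are i.i.d.\ $N(0,1)$. Let $\what R$ and $\what R'$ be the two uncentered sample correlation matrices. The synthetic windows are
\[
U=GA_\eta(\what R),\qquad U'=GA_\eta(\what R').
\]
The digest stores $y_1,\ldots,y_B$. Here $y_k$ is $\langle Z_k,U\rangle$, truncated to $[-4\sqrt{Bp},4\sqrt{Bp}]$ and rounded to the nearest multiple of $1/(mp)$.

Given the second sample, we form the residuals $z_k=y_k-\langle Z_k,U'\rangle$ and the reconstruction
\[
\what U=U'+\frac1B\sum_{k=1}^Bz_kZ_k ,
\]
whose columns we denote by $\what u_1,\ldots,\what u_p$. We declare a change in correlation if
\begin{equation}\label{eq:rule}
T_{\rm sum}:=\Big(\frac1B\sum_{k=1}^Bz_k^2\Big)^{1/2}>\sqrt{\frac Bm}
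\qquad\text{or}\qquad
T_{\max}:=\max_{i\ne j}\big|\langle\what u_i,\what u_j\rangle-\what R'_{ij}\big|>\frac\gamma2 .
\end{equation}
The first statistic detects the changes that are too large for the reconstruction to work. For all other changes the reconstruction has nearly the right correlations, and the second statistic examines every pair.

Changes in the $p$ log-variances are handled by the elementary sketch of Lemma \ref{lem:sketch}. When $\psi^2<1/p$, we apply that sketch to the correlations as well.

\begin{theorem}\label{thm:test}
Let $L=\log(p/\alpha)$ and suppose that $n_*\psi^2\ge CL$. Then the above procedure is an $S$-bit test for \eqref{eq:hyp} with error at most $\alpha$, where
\[
S\le CL^2+CL^5\,\frac{D_{p,\psi}}{n_*\psi^2}.
\]
Given the seed, it can be carried out with a number of real arithmetic operations that is polynomial in $p$, $n_1$, $n_2$ and $L$.
\end{theorem}

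We compare Theorem \ref{thm:test} with the digests that follow from earlier work, ignoring logarithmic factors. One can store an entrywise approximation of $\what R$. For $\psi^2\ge1/p$ this takes $p/\psi^2$ bits, which is optimal for that task (Alon and Klartag, 2017). Alternatively, one can treat $\what R$ as an unstructured vector and use a sketch for the maximum norm. This takes $p^2/(n_*\psi^2)$ bits, which is optimal for unstructured vectors (Saks and Sun, 2002; Bar-Yossef et al., 2004). For $\psi^2\ge 1/p$, the leading term in Theorem \ref{thm:test} improves on the better of the two by the factor $(n_*\wedge p)\psi^2$. For fixed $\psi$ and $n_*=p$, both earlier digests have about $p$ bits, whereas ours has $O(\log^5p)$.

Decoding with the help of a correlated observation goes back to Wyner and Ziv (1976). Entropy regularization under approximate moment constraints was studied by Dud\'ik, Phillips and Schapire (2007). Related regularization and projection methods are used for private data release by Hardt and Rothblum (2010) and by Dwork, Nikolov and Talwar (2015). We are not aware of an earlier form of Theorem \ref{thm:root}.

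\subsection{Estimation of change points in covariance structure}\label{subsec:est}

Put $t_b=bn_w$, and let the $b$th window be $\{t_{b-1}+1,\ldots,t_b\}\cap\{1,\ldots,n\}$. A \emph{procedure with window size $n_w$ and memory $S$} visits the windows in order. At each window it sees the observations in that window, the seed, and a string of $S$ bits written at the preceding window. It may report change points, which it cannot read later, and it writes a new string. The case $n_w=1$ is the usual one-pass streaming model.

Let $\phi(\Sigma)$ be the vector of all correlations and log-variances of $\Sigma$. Write $\what\Sigma_{a:a'}$ for the uncentered sample covariance matrix of $X_a,\ldots,X_{a'}$. Let $m_0=\lceil C_2\log(np/\alpha)/\psi^2\rceil$ for a large constant $C_2$. An index $l$ is an \emph{alarm} in a window if $\{l-m_0,\ldots,l+m_0-1\}$ lies in that window and
\[
\|\phi(\what\Sigma_{(l-m_0):(l-1)})-\phi(\what\Sigma_{l:(l+m_0-1)})\|_{\max}>\psi/4 .
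\]
The \emph{core} of a window is obtained by removing its first $m_0$ and last $m_0$ indices. At each complete window $b$, our procedure follows the first rule that applies.
\begin{enumerate}
\item If a change point was reported at window $b-1$, report nothing.
\item If window $b$ contains an alarm, report the first one.
\item If $b\ge2$ and the test of Theorem \ref{thm:test}, run with error $\alpha/(2n)$ on the cores of windows $b-1$ and $b$, rejects, then report $t_{b-1}+1$.
\end{enumerate}
It then stores the digest of the current core and one bit recording whether it made a report. Denote the reported points by $\what i_1<\cdots<\what i_{\what K}$.

Let $\calP(\delta_n,\psi)$ be the class of distributions of $(X_1,\ldots,X_n)$ with any number $K_0\ge0$ of change points, such that $i_{k+1}-i_k\ge\delta_n$ for $0\le k\le K_0$ and $\Delta(\Sigma_{i_k-1},\Sigma_{i_k})\ge\psi$ for $1\le k\le K_0$.

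\begin{theorem}\label{thm:est}
Let $L=\log(np/\alpha)$. Assume that $n_w\le\delta_n/4$, $S\ge CL^2$ and
\[
n_w\psi^2\ge CL+CL^5\,D_{p,\psi}/S .
\]
Then the procedure has memory at most $S$, and for every distribution in $\calP(\delta_n,\psi)$,
\[
\bbP\Big(\what K=K_0,\ \ |\what i_k-i_k|\le CL/\psi^2\ \text{ for all }1\le k\le K_0\Big)\ge1-\alpha .
\]
\end{theorem}

The localization error does not depend on $S$ or $n_w$. It is within a factor $L$ of the lower bound of order $\psi^{-2}$ that Kim, Lee and Lin (2024, Theorem 3.4) give for unrestricted procedures. The price of compression is paid in the required spacing. The next two theorems show that this price is necessary.

In an \emph{interactive $S$-bit test}, the holders of the two samples exchange at most $S$ bits in any number of rounds, and then one of them decides. They may use both shared and private randomness.

\begin{theorem}\label{thm:lb}
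Let $\psi\le1/60$ and $n_*\psi^2\ge1$. Every interactive $S$-bit test for \eqref{eq:hyp} with error at most $1/3$ satisfies
\[
S+1\ge c\,\frac{D_{p,\psi}}{n_*\psi^2}.
\]
This remains true if the holder of the larger sample is told its own covariance matrix.
\end{theorem}

\begin{theorem}\label{thm:lbcp}
Let $\psi\le1/60$ and $\psi^{-2}\le\delta_n\le n/3$. Suppose that a procedure with window size $n_w\le\delta_n$ and memory $S$ satisfies $\bbP(\what K=K_0)\ge2/3$ for every distribution in $\calP(\delta_n,\psi)$ with $K_0\le1$. Then
\[
\delta_n\psi^2\ge c\,D_{p,\psi}/(S+2).
\]
\end{theorem}

Theorems \ref{thm:test} and \ref{thm:lb} establish \eqref{eq:rate}. Equivalently, for $S\ge C\log^2p$, the smallest detectable value of $\psi^2$ is
\[
\frac1{n_*}+\min\Big\{\sqrt{\frac p{n_*S}},\ \frac{p^2}{n_*S}\Big\}
\]
up to logarithmic factors, as long as this quantity is below a suitable negative power of $\log p$. The term $1/n_*$ is needed even without compression (Cai, Liu and Xia, 2013). Taking $n_w=\lfloor\delta_n/4\rfloor$ shows that the spacing condition of Theorem \ref{thm:est} is nearly optimal among procedures with $n_w\le\delta_n$.

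Dagan and Shamir (2018) proved memory and communication lower bounds for detecting one correlated pair. Garg et al.\ (2026) proved memory lower bounds for sparse principal components and other planted structures. In these problems the null distribution is known, so a window of order $\psi^{-2}\log p$ observations finds a correlated pair with no digest at all. The cost in \eqref{eq:rate} is caused by the unknown baseline. Rahmani, Yassaee and Aref (2025) studied covariance estimation when the variables, rather than the observations, are divided between the parties. Our two-sample model is that of Andoni, Malkin and Nosatzki (2019), who considered discrete distributions in total variation. The proof of Theorem \ref{thm:lb} applies an inequality of Bar-Yossef et al.\ (2004) and a Fisher information bound of the type of Barnes, Han and \"Ozg\"ur (2020) to a factor model.

\section{Change point detection in general distributions}\label{sec:gen}

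Pairs of variables determine a Gaussian distribution, but in other models one may wish to monitor larger groups of variables. Let $\calE=\{E_1,\ldots,E_N\}$, with $N\ge2$, be any family of events in any sample space, and put
\[
\Delta_\calE(P,P')=\max_j|P(E_j)-P'(E_j)|.
\]
Given independent samples of sizes $n_1$ and $n_2$ from arbitrary distributions $P$ and $P'$, we test
\begin{equation}\label{eq:hypgen}
H_0:P=P'\qquad\text{versus}\qquad H_1:\Delta_\calE(P,P')\ge\psi .
\end{equation}
The \emph{dual VC dimension} $V$ of $\calE$ is the largest number of its events for which all $2^V$ patterns of occurrence and non-occurrence are possible (Assouad, 1983). We assume that $V\ge1$.

\begin{theorem}\label{thm:gen}
\begin{itemize}
\item[(i)] Let $L=\log(N/\alpha)$ and suppose that $n_*\psi^2\ge CL$. There is an $S$-bit test for \eqref{eq:hypgen} with error at most $\alpha$ and
\[
S\le CL+CL^5\,\frac{N\wedge(V\psi^{-2})}{n_*\psi^2}.
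\]
\item[(ii)] Theorem \ref{thm:est} holds for independent observations with arbitrary piecewise constant distributions. Here $\Delta$ is replaced by $\Delta_\calE$, $D_{p,\psi}$ by $N\wedge(V\psi^{-2})$, and $p$ by $N$ inside logarithms. The procedure uses the test in (i) and takes $\phi$ to be the vector of event frequencies.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:genlb}
Let $\psi\le1/60$ and $n_*\psi^2\ge1$, and consider an interactive $S$-bit test for \eqref{eq:hypgen} with error at most $1/3$.
\begin{itemize}
\item[(i)] For every family $\calE$, we have $S+1\ge cV/(n_*\psi^2)$.
\item[(ii)] Let $\calE$ consist of the events $\{x_i=x_j\}$, $i<j$, in $\{-1,1\}^p$ with $p\ge3$, so that $V=p-1$. If $\psi^2\ge1/p$, then $S+1\ge cV/(n_*\psi^4)$.
\end{itemize}
\end{theorem}

Thus, for fixed $\psi\le1/60$ and $n_*\psi^2\ge C\log N$, the optimal digest has $1+V/n_*$ bits up to powers of $\log N$, for \emph{every} finite family. The two powers of $\psi$ are both attained: the lower one when $N=V$, and the upper one by pairs. For example, take $p$ binary variables and all cells of all their $k$-way marginal tables. There are of order $p^k$ events for fixed $k$, but $V\le p$. When $\psi^2\ge1/p$, monitoring all $k$-way tables therefore costs no more bits than monitoring all pairs, up to logarithmic factors.

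The endpoint $n_*\approx V/\psi^4$ of Theorem \ref{thm:gen}, where very few bits suffice, is suggested by the private algorithm of Hardt and Rothblum (2010) combined with the conversion from privacy to replicability of Bun et al.\ (2023). Our proof is direct and covers the whole range of $n_*$. It uses the sampling and hashing device of Braverman and Rao (2014).

\section{Discussion}\label{sec:disc}

We have determined, up to logarithmic factors, how many bits must cross a change point for a change in an arbitrary Gaussian covariance matrix to be detected. The final comparison in our test is pairwise, but the digest is computed from all variables jointly through \eqref{eq:root}.

Several questions remain. We have not optimized the constants or the powers of $L$, and we make no claim about performance at moderate sample sizes. Our upper bounds do not restrict the working memory used inside a window. Moreover, Theorem \ref{thm:est} needs each window to be long enough, because we do not know how to merge the digests of many short windows without loss. For such windows, and for $n_w=1$ in particular, we prove only the lower bound. Finally, for a general family of events the exact dependence on $\psi$ is open, within the factor $\psi^{-2}$ between Theorems \ref{thm:gen} and \ref{thm:genlb}.

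\appendix
\section{Proofs of main results}

We use two standard facts. The first is Bernstein's inequality (Vershynin, 2018, Section 2.8). If $(a_t,a'_t)$, $t\le k$, are i.i.d.\ centered Gaussian pairs with variances at most one, and $1\le x\le k$, then
\begin{equation}\label{eq:bern}
\bbP\Big(\Big|\frac1k\sum_{t=1}^ka_ta'_t-\bbE a_1a'_1\Big|>C\sqrt{x/k}\Big)\le2e^{-x}.
\end{equation}
The second is the inequality $|z+w|_q^2+|z-w|_q^2\le2|z|_q^2+2(q-1)|w|_q^2$ for $q\ge2$ (Ball, Carlen and Lieb, 1994). It implies that for any vectors $a,a',x,x'$, with $\bar a=(a+a')/2$,
\begin{equation}\label{eq:mid}
|\bar a-x|_q^2+|\bar a-x'|_q^2-|a-x|_q^2-|a'-x'|_q^2\le\frac{q-1}2\,|x-x'|_q^2 .
\end{equation}
To see this, take $z=\{(a-x)+(a'-x')\}/2$ and $w=(x-x')/2$. Then $\bar a-x=z-w$ and $\bar a-x'=z+w$, while $2|z|_q^2\le|a-x|_q^2+|a'-x'|_q^2$ by convexity.

\subsection{Proofs of theorems in Section 2}

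\begin{proof}[Proof of Theorem \ref{thm:root}]
Write $H(M)=\tr(M\log M)$, $\lambda=p\log p/\eta^2$, $M=M_\eta(R)$ and $M'=M_\eta(R')$. The eigenvalues of a matrix in $\calC_p$ lie in $[0,p]$ and sum to $p$. Since $x-1\le x\log x\le x\log p$ on $[0,p]$, we have $0\le H\le p\log p$ on $\calC_p$. Comparing $M$ with the feasible point $R$ gives $\lambda|M-R|_q^2\le p\log p$. This proves the first claim.

Next, compare both minimizers with $\bar M=(M+M')/2$ and add the two inequalities. By \eqref{eq:mid},
\begin{equation}\label{eq:gapup}
H(M)+H(M')-2H(\bar M)\le\frac{\lambda(q-1)}2\,|R-R'|_q^2 .
\end{equation}
We bound the left side from below by the usual argument for Klein's inequality. Let $(x_k,a_k)$ and $(y_l,b_l)$ be orthonormal eigenpairs of $M$ and $\bar M$. The kernel of $\bar M$ is contained in that of $M$, so $\langle a_k,b_l\rangle=0$ whenever $x_k>0=y_l$. We omit these terms. From $\log t\le t-1$ we get $x\log(x/y)\ge2x-2\sqrt{xy}$. Since $\tr M=\tr\bar M$,
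\begin{align*}
\tr(M\log M-M\log\bar M)&=\sum_{k,l}\langle a_k,b_l\rangle^2\Big(x_k\log\frac{x_k}{y_l}-x_k+y_l\Big)\\
&\ge\sum_{k,l}\langle a_k,b_l\rangle^2(\sqrt{x_k}-\sqrt{y_l})^2=\|M^{1/2}-\bar M^{1/2}\|_F^2 .
\end{align*}
Adding the same bound for $M'$ and using the triangle inequality gives
\begin{equation}\label{eq:gaplow}
H(M)+H(M')-2H(\bar M)\ge\tfrac12\|M^{1/2}-M'^{1/2}\|_F^2 .
\end{equation}
Note that \eqref{eq:gaplow} holds for any two matrices in $\calC_p$. Finally, $|R-R'|_q\le p^{2/q}\|R-R'\|_{\max}\le e\|R-R'\|_{\max}$ and $q-1\le3.5\log p$. Since $3.5e^2<36$, the second claim follows from \eqref{eq:gapup} and \eqref{eq:gaplow}.
\end{proof}

The next lemma is a version of the standard sketch for the maximum norm. We include a proof because the coordinates are unbounded.

\begin{lemma}\label{lem:sketch}
Let $0<\epsilon\le\gamma/10$. There is a digest of $x\in\bbR^N$ with at most $C(1+N\epsilon^2/\gamma^2)\log(N/\alpha)$ bits and a decision rule based on the digest and $x'\in\bbR^N$ with the following property. For any fixed $x,x'$, with probability at least $1-\alpha/4$, the rule accepts if $\|x-x'\|_{\max}\le\epsilon$ and rejects if $\|x-x'\|_{\max}\ge\gamma$.
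\end{lemma}

\begin{proof}
Divide the coordinates into at most $1+200N\epsilon^2/\gamma^2$ groups, each of size at most $\gamma^2/(100\epsilon^2)$. For a group $J$, consider the bit $\lfloor\langle g,x_J\rangle/\gamma+u\rfloor\bmod2$, where $g$ is standard Gaussian and $u$ is uniform on $[0,1]$. The bits computed from $x$ and $x'$ differ with probability $\bbE\,{\rm dist}(t,2\mathbb Z)$, where $t\sim N(0,s^2)$ and $s=|x_J-x'_J|_2/\gamma$. This probability is at most $s$. It is also at least
\[
\bbE(1-\cos\pi t)/\pi=(1-e^{-\pi^2s^2/2})/\pi .
\]
Hence it is at most $0.1$ for every group in the first case, and at least $0.3$ for some group in the second case. Store $\lceil50\log(4N/\alpha)\rceil$ independent bits per group, and reject if more than one fifth of them differ in some group. Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:corr}
Use the notation of Section \ref{subsec:test}, with $C_1$ large enough and $\epsilon\le\gamma/10$. Regard $\what R,\what R'\in\calC_p$ as fixed. With probability at least $1-\alpha/4$ over the seed, the rule \eqref{eq:rule} accepts if $\|\what R-\what R'\|_{\max}\le\epsilon$ and rejects if $\|\what R-\what R'\|_{\max}\ge\gamma$.
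\end{lemma}

\begin{proof}
We use $O(p^2)$ deviation bounds. Each follows from \eqref{eq:bern} or from the Gaussian tail bound, with $x=CL$. They hold simultaneously with probability at least $1-\alpha/4$, and we work on this event. The constants $C$ below do not depend on $C_1$. Recall that $m,B\ge C_1L$.

\emph{Projection.} Let $u_i$ be the columns of $U$, and put $\Gamma=U-U'$. Apply \eqref{eq:bern} to pairs of columns of $U$ and to each column of $\Gamma$. Together with Theorem \ref{thm:root}, this gives
\begin{equation}\label{eq:jl}
|\langle u_i,u_j\rangle-\what R_{ij}|\le\eta+C\sqrt{L/m},\qquad|u_i|_2\le2,\qquad\|\Gamma\|_F\le2\|A_\eta(\what R)-A_\eta(\what R')\|_F .
\end{equation}
From now on we condition on $G$.

\emph{Rounding.} We have $\sum_k\langle Z_k,U\rangle^2\le4B\|U\|_F^2\le16Bp$, so no truncation occurs. Thus $|z_k-\langle Z_k,\Gamma\rangle|\le1/(mp)$. Put $\widetilde U=U'+B^{-1}\sum_k\langle Z_k,\Gamma\rangle Z_k$. Since $\sum_k\|Z_k\|_F^2\le4Bmp$, we obtain $\|\what U-\widetilde U\|_F\le2/\sqrt{mp}$.

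\emph{The sum statistic.} Write $\Gamma=\|\Gamma\|_F\,\Gamma_0$ with $\|\Gamma_0\|_F=1$. The variables $g_k=\langle Z_k,\Gamma_0\rangle$ are i.i.d.\ $N(0,1)$, so
\[
\big||g|_2^2/B-1\big|\le C\sqrt{L/B}\le1/2 .
\]
Let $\rho=\sqrt{B/m}$. Then $\rho\ge10r$ and $1/(mp)\le\rho/2$. It follows that
\[
\tfrac12\|\Gamma\|_F-\tfrac12\rho\le T_{\rm sum}\le2\|\Gamma\|_F+\tfrac12\rho .
\]
If $\|\what R-\what R'\|_{\max}\le\epsilon$, then Theorem \ref{thm:root} and \eqref{eq:jl} give $\|\Gamma\|_F\le2r\le\rho/5$, and so $T_{\rm sum}\le0.9\rho$. If $\|\Gamma\|_F>4\rho$, then $T_{\rm sum}>\rho$ and the rule rejects. It is therefore enough to prove that
\begin{equation}\label{eq:recon}
\|\Gamma\|_F\le4\rho\quad\text{implies}\quad\max_{i\ne j}|\langle\what u_i,\what u_j\rangle-\what R_{ij}|\le\gamma/4 .
\end{equation}
Indeed, $\what R-\what R'$ has zero diagonal. So \eqref{eq:recon} gives $T_{\max}\le\gamma/4+\epsilon<\gamma/2$ in the first case of the lemma. In the second case it gives $T_{\max}\ge3\gamma/4$, unless $T_{\rm sum}$ has already rejected.

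\emph{The reconstruction.} Let $\zeta\sim N(0,1)$ be an auxiliary independent variable, and define
\[
W=\zeta\Gamma_0+\frac1{|g|_2}\sum_kg_k(Z_k-g_k\Gamma_0).
\]
The matrices $Z_k-g_k\Gamma_0$ are independent of $g$ and are standard Gaussian on the orthogonal complement of $\Gamma_0$. Hence $W$ has i.i.d.\ $N(0,1)$ entries. Direct substitution gives
\[
\widetilde U=U+sW+\beta\Gamma_0,\qquad s=\frac{\|\Gamma\|_F|g|_2}B,\qquad\beta=\|\Gamma\|_F\Big(\frac{|g|_2^2}B-1\Big)-s\zeta .
\]
We have $|\zeta|\le C\sqrt L$. If $\|\Gamma\|_F\le4\rho$, it follows that $s\le8/\sqrt m$ and $|\beta|\le C\sqrt{L/m}$. The columns $w_i$ of $W$ satisfy
\[
|w_i|_2\le2\sqrt m,\qquad|\langle u_i,w_j\rangle|\le C\sqrt L,\qquad|\langle w_i,w_j\rangle|\le C\sqrt{mL}\qquad(i\ne j).
\]
Thus the vectors $u_i+sw_i$ have norm at most $18$, and their inner products for $i\ne j$ are within $C\sqrt{L/m}$ of $\langle u_i,u_j\rangle$. Moreover,
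\[
|\what u_i-(u_i+sw_i)|_2\le|\beta|+2/\sqrt{mp}\le C\sqrt{L/m}.
\]
By \eqref{eq:jl}, the maximum in \eqref{eq:recon} is at most $\eta+C\sqrt{L/m}\le\gamma/8+C\gamma/\sqrt{C_1}$. This is at most $\gamma/4$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Fix $i,j$. Let $a=(\sigma_{ii}\sigma_{jj})^{1/2}$ and $a'=(\sigma'_{ii}\sigma'_{jj})^{1/2}$, and suppose without loss of generality that $a\ge a'$. If $R$ and $R'$ are the population correlation matrices, then
\[
\frac{|aR_{ij}-a'R'_{ij}|}{(a^2+a'^2)^{1/2}}\le|R_{ij}-R'_{ij}|+1-\frac{a'}a\le|R_{ij}-R'_{ij}|+\log\frac a{a'} .
\]
Therefore
\begin{equation}\label{eq:phi}
\Delta(\Sigma,\Sigma')\le2\|\phi(\Sigma)-\phi(\Sigma')\|_{\max}.
\end{equation}
Apply \eqref{eq:bern} to the standardized variables. For large $C_0$, with probability at least $1-\alpha/2$, both sample versions of $\phi$ are within $\epsilon/2$ of their population values in the maximum norm. The assumption $n_*\psi^2\ge CL$ ensures that $\epsilon\le\gamma/10$. So the two sample versions differ by at most $\epsilon$ under $H_0$, and by at least $\psi/2-\epsilon\ge\gamma$ under $H_1$. The seed is independent of the data, so we may condition on the data and use the two lemmas.

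If $\psi^2<1/p$, apply Lemma \ref{lem:sketch} to the whole of $\phi$. This takes at most $CL+CL^2p^2/(n_*\psi^2)$ bits.

If $\psi^2\ge1/p$, apply Lemma \ref{lem:sketch} to the log-variances and Lemma \ref{lem:corr} to the correlations, and reject if either rule does. The first part takes at most $CL+CL^2p/(n_*\psi^2)$ bits. For the second part,
\[
B\le CL+C\,\frac L{\psi^2}\cdot\frac{pL^2}{\psi^2}\cdot\frac L{n_*}=CL+\frac{CL^4p}{n_*\psi^4}.
\]
Since $m\le CpL$ and $r\le6\sqrt p\log p$, each $y_k$ takes at most $C\log(Bmp)\le CL$ bits. This proves the bound on $S$.

The only step that is not an explicit matrix computation is \eqref{eq:root}. It is a convex problem in the off-diagonal entries. Its feasible set contains a Frobenius ball of radius $1$ about $I_p$ and lies in one of radius $p$. The ellipsoid method finds a feasible point whose objective value is within $\xi$ of the minimum, in time polynomial in $p$ and $\log(1/\xi)$. By \eqref{eq:gaplow} and the convexity of the penalty, its square root is within $\sqrt{2\xi}$ of $A_\eta(\what R)$ in Frobenius norm. So both roots can be computed to Frobenius accuracy $1/m$ in polynomial time. This adds at most $3/m$ to $\eta$ and $2/m$ to $r$ in the proof of Lemma \ref{lem:corr}, and the slack in that proof absorbs both terms for large $C_1$.
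\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The assumptions give $n_w\ge4m_0$, so each core has at least $n_w/2$ observations. The memory bound follows from Theorem \ref{thm:test}.

Call the sets $\{i_k,\ldots,i_{k+1}-1\}$ segments. By \eqref{eq:bern}, Theorem \ref{thm:test} and a union bound, the following hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] On every interval of length $m_0$ inside a segment, the sample version of $\phi$ is within $\psi/10$ of its population value.
\item[(b)] The test on two consecutive cores accepts if they lie in one segment, and rejects if they lie in two adjacent segments.
\end{itemize}
By (a), every alarm is within $m_0$ of a change point in the same window. By (a) and \eqref{eq:phi}, a change point $i$ is an alarm whenever $\{i-m_0,\ldots,i+m_0-1\}$ lies in one window.

Assign to each change point $i$ the index $b$ for which $t_{b-1}+m_0<i\le t_b+m_0$. Since $\delta_n\ge4n_w$, different change points have indices at least four apart, and window $b+1$ is complete. Consider a window that is not of the form $b$ or $b+1$ for any assigned index $b$. It contains no change point, and its core lies in the same segment as the preceding core, if there is one. So no report is made there. It remains to show that windows $b$ and $b+1$ together produce exactly one report, within $m_0$ of $i$. Note that nothing is reported at window $b-1$.

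Suppose that $i\le t_b-m_0+1$. Then window $b$ contains an alarm, and its first alarm is reported. By rule 1, nothing is reported at window $b+1$.

Suppose instead that $i>t_b-m_0+1$. Then the cores of windows $b-1$ and $b$ lie in the segment before $i$, and the core of window $b+1$ lies in the segment starting at $i$. If window $b$ contains an alarm, we conclude as before. Otherwise nothing is reported at window $b$, by (b). Window $b+1$ then reports either an alarm or, again by (b), the point $t_b+1$. Both are within $m_0$ of $i$.
\end{proof}

The lower bounds rest on the following lemma, in which $e_j$ is the $j$th coordinate vector.

\begin{lemma}\label{lem:lb}
Let $h,\sigma>0$, let $\theta\sim N_N(0,h^2I_N)$, and let $Y=\theta+\sigma\xi$ with $\xi\sim N_N(0,I_N)$ independent of $\theta$. Consider a two-party protocol that exchanges at most $S$ bits. Let $P_0$ and $P_j$ be the joint laws of the seed and the transcript when the inputs are $(\theta,Y)$ and $(\theta,Y+he_j)$, respectively. Then
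\[
\frac1N\sum_{j=1}^Nd_{TV}(P_0,P_j)\le\frac{3h}\sigma\sqrt{\frac SN}.
\]
\end{lemma}

\begin{proof}
We may fix the shared seed. Write $W=\theta+\sigma\xi_1/\sqrt2$ and $Y=W+\sigma\xi_2/\sqrt2$, with $\xi_1,\xi_2$ independent standard Gaussian vectors. Put $\kappa=h^2/(h^2+\sigma^2/2)$. Given $W=w$, the inputs $\theta$ and $Y$ are independent with laws $N(\kappa w,\kappa\sigma^2I/2)$ and $N(w,\sigma^2I/2)$. Let $\Pi_{w,w'}$ be the law of the transcript when the first input is drawn with parameter $w$ and the second with parameter $w'$. Then
\[
P_0=\bbE\,\Pi_{W,W},\qquad P_j=\bbE\,\Pi_{W,W+he_j}.
\]

Let $d_H(P,Q)=|\sqrt P-\sqrt Q|_2$, so that $d_{TV}\le d_H$. Each message depends only on the earlier messages and on the sender's input and private randomness. Hence $\Pi_{w,w'}(\pi)=f_\pi(w)g_\pi(w')$ for nonnegative functions $f_\pi$ and $g_\pi$. Following Bar-Yossef et al.\ (2004), we note that
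\[
\sum_\pi\{f_\pi(w)+f_\pi(w')\}\sqrt{g_\pi(w)g_\pi(w')}\ge2\sum_\pi\sqrt{f_\pi(w)g_\pi(w)f_\pi(w')g_\pi(w')}.
\]
The left side is a sum of two Hellinger affinities, the second of which is at most one. With $Q_w=\Pi_{w,w}$, we obtain
\begin{equation}\label{eq:pyth}
d_H^2(\Pi_{w,w},\Pi_{w,w'})\le2\,d_H^2(Q_w,Q_{w'}).
\end{equation}

Each function $w\mapsto Q_w(\pi)$ is smooth, and it is either identically zero or everywhere positive. Let $I_j(w)$ be the Fisher information of $Q_w$ for the coordinate $w_j$. The score of the two inputs is
\[
\Lambda=2\sigma^{-2}\{(\theta-\kappa w)+(Y-w)\}\sim N(0,\nu^2I),\qquad\nu^2=2(1+\kappa)/\sigma^2\le4/\sigma^2,
\]
and $\nabla\log Q_w(\pi)=\bbE(\Lambda\mid\pi)$. For any vector $v$, Jensen's inequality gives
\[
\exp\langle v,\bbE(\Lambda\mid\pi)\rangle\le\exp(\nu^2|v|_2^2/2)/Q_w(\pi).
\]
Optimizing over $v$ gives $|\bbE(\Lambda\mid\pi)|_2^2\le2\nu^2\log\{1/Q_w(\pi)\}$. There are at most $2^S$ transcripts, so
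\begin{equation}\label{eq:fisher}
\sum_jI_j(w)\le2\nu^2S\log2\le6S/\sigma^2 .
\end{equation}

Now $d_H(Q_w,Q_{w+he_j})\le\frac12\int_0^hI_j(w+te_j)^{1/2}dt$. For $0\le t\le h$, the likelihood ratio of $W+te_j$ with respect to $W$ has second moment $\exp\{t^2/(h^2+\sigma^2/2)\}\le e$. By the Cauchy--Schwarz inequality, $\bbE\{I_j(W+te_j)^{1/2}\}\le\{e\,\bbE I_j(W)\}^{1/2}$. Combining this with \eqref{eq:pyth} gives
\[
d_{TV}(P_0,P_j)\le h\{e\,\bbE I_j(W)/2\}^{1/2}.
\]
Average over $j$, and use \eqref{eq:fisher} and $\sqrt{3e}<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
The problem is symmetric in the two samples, so assume that $n_2=n_*$. Let $h=13\psi$, so that $h^2\le1/20$. Put
\[
d=\lfloor p/2\rfloor\wedge\lfloor1/(20h^2)\rfloor,\qquad N=d(p-d)\ge cD_{p,\psi}.
\]
Regard $\theta\in\bbR^N$ as a $(p-d)\times d$ matrix with rows $\theta_i$. Let $\Sigma(\theta)$ be the covariance matrix of $(f,\theta f+z)$, where $f\in\bbR^d$ and $z\in\bbR^{p-d}$ are independent standard Gaussian vectors. Draw $\theta$ as in Lemma \ref{lem:lb}.

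Fix a coordinate $j=(i,k)$. Adding $he_j$ to $\theta$ changes the covariance between $f_k$ and $(\theta f+z)_i$ by $h$. Since $\bbE|\theta_i|_2^2=dh^2\le1/20$, we have $|\theta_i|_2\le1$ with probability at least $0.95$. On this event,
\[
\Delta\{\Sigma(\theta),\Sigma(\theta+he_j)\}\ge h/\{3+(1+h)^2\}^{1/2}\ge\psi .
\]

We turn the test into a protocol for Lemma \ref{lem:lb} with $\sigma=1/(3\sqrt{n_*})$. The first party knows $\theta$, and hence $\Sigma(\theta)$, and draws its own sample. The second party holds $Y'=\theta'+\sigma\xi$, where $\theta'$ is $\theta$ or $\theta+he_j$. It draws standard Gaussian matrices $F\in\bbR^{n_*\times d}$ and $Z\in\bbR^{n_*\times(p-d)}$. If $\sigma\|F\|\le1$, it uses the data matrix
\[
\big[\,F,\ \ FY'^{\,T}+(I-\sigma^2FF^T)^{1/2}Z\,\big],
\]
and otherwise it uses arbitrary data. Given $\theta$ and such an $F$, the last $p-d$ columns are independent with laws $N(F\theta'_i,I)$, exactly as in a sample from $N_p(0,\Sigma(\theta'))$.

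We have $\bbP(\|F\|>\sqrt{n_*}+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $n_*\ge\psi^{-2}\ge d\vee3600$, the event $\sigma\|F\|>1$ has probability below $0.01$.

Append the decision to the transcript as one more bit. The protocol rejects with probability at most $1/3+0.01$ under $P_0$, and at least $0.95\cdot2/3-0.01$ under each $P_j$. So $d_{TV}(P_0,P_j)\ge1/4$ for all $j$. Lemma \ref{lem:lb} gives
\[
1/4\le9h\sqrt{n_*(S+1)/N},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lbcp}]
Let $t$ be the smallest multiple of $n_w$ with $t\ge\delta_n$. Then $t\le2\delta_n$ and $n-t\ge\delta_n$. Concatenate samples of sizes $t$ and $n-t$. Under $H_0$ and $H_1$ in \eqref{eq:hyp}, the resulting distribution belongs to $\calP(\delta_n,\psi)$ with $K_0=0$ and $K_0=1$, respectively. Use as a digest the string written at time $t$, together with one bit recording whether anything has been reported so far. Reject if any report is ever made. This is an $(S+1)$-bit test with error at most $1/3$, and $\delta_n\le n_*\le2\delta_n$. Theorem \ref{thm:lb} gives the result.
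\end{proof}

\subsection{Proofs of theorems in Section 3}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Replace each observation by its vector of indicators of $E_1,\ldots,E_N$, and let $\calX\subseteq\{0,1\}^N$ be the set of possible vectors. By Sauer's lemma (Sauer, 1972), $|\calX|\le\sum_{k\le V}\binom Nk\le(N+1)^V$. Let $x$ and $x'$ be the two sample means. Put $\gamma=\psi/2$, $\eta=\gamma/8$ and $\epsilon=C_0\sqrt{L/n_*}\le\gamma/10$. By Hoeffding's inequality, with probability at least $1-\alpha/2$, the distance $\|x-x'\|_{\max}$ is at most $\epsilon$ under $H_0$ and at least $\gamma$ under $H_1$. We condition on the data and distinguish these two cases. Lemma \ref{lem:sketch} does so with $CL+CL^2N/(n_*\psi^2)$ bits. It remains to prove the bound involving $V$.

\emph{A stable distribution.} For a distribution $Q$ on $\calX$, let $\mu(Q)\in\bbR^N$ be its mean. Put $q=2\lceil\log N\rceil$ and $\lambda=\log|\calX|/\eta^2$. Let $Q$ minimize
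\[
\sum_{v\in\calX}Q(v)\log Q(v)+\lambda|\mu(Q)-x|_q^2 ,
\]
and define $Q'$ in the same way from $x'$. Comparison with the empirical distribution gives $\|\mu(Q)-x\|_{\max}\le\eta$. Both minimizers have full support, because $t\log t$ has slope $-\infty$ at zero and the penalty is Lipschitz on the simplex.

Let $\bar Q=(Q+Q')/2$. The derivative of the objective at $Q$ in the direction $\bar Q-Q$ is nonnegative. As the penalty is convex, this implies
\[
\tfrac12\sum_v\{Q(v)-Q'(v)\}\log Q(v)\le\lambda\big\{|\mu(\bar Q)-x|_q^2-|\mu(Q)-x|_q^2\big\}.
\]
Add the corresponding inequality for $Q'$ and use \eqref{eq:mid}. This gives
\begin{equation}\label{eq:kl}
KL(Q\mid Q')+KL(Q'\mid Q)\le\lambda(q-1)|x-x'|_q^2\le e\lambda q\,\|x-x'\|_{\max}^2 .
\end{equation}

Let $m=\lceil CL/\gamma^2\rceil$, and let $\Pi$ and $\Pi'$ be the $m$-fold products of $Q$ and $Q'$. For $z\in\calX^m$, write $\bar z$ for the average of its $m$ components. If $z\sim\Pi$, then by Hoeffding's inequality $\|\bar z-x\|_{\max}\le\gamma/4$ with probability at least $0.95$. Put $K=em\lambda q\epsilon^2$ and $\kappa=20(K+1)$. If $\|x-x'\|_{\max}\le\epsilon$, then $KL(\Pi\mid\Pi')\le K$ by \eqref{eq:kl}. The negative part of $\log(\Pi/\Pi')$ has $\Pi$-expectation at most one. In this case, Markov's inequality shows that $\Pi(z)\le e^\kappa\Pi'(z)$ with probability at least $0.95$.

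\emph{The digest.} Let $s=\lceil\log_2(60e^\kappa)\rceil$. For $k\le3|\calX|^m$, the seed provides independent uniform variables $z_k\in\calX^m$ and $u_k\in[0,1]$, and an independent uniform label in $\{0,1\}^s$. Let $k^*$ be the first index with $u_k\le\Pi(z_k)$. It exists with probability at least $1-e^{-3}>0.95$, and given that it exists, $z_{k^*}\sim\Pi$. The digest is the label of $k^*$, or an arbitrary string if $k^*$ does not exist.

Given the second sample, form the list
\[
\mathcal L=\{k:\ u_k\le e^\kappa\Pi'(z_k),\ \ \|\bar z_k-x'\|_{\max}\le\gamma/2\},
\]
and accept if and only if the digest is the label of a member of $\mathcal L$.

If $\|x-x'\|_{\max}\le\epsilon$, then $k^*\in\mathcal L$ with probability at least $0.85$, and the test accepts. If $\|x-x'\|_{\max}\ge\gamma$, then with probability at least $0.9$ the index $k^*$ exists and is not in $\mathcal L$. The labels are independent of $k^*$ and $\mathcal L$, and $\bbE|\mathcal L|\le3e^\kappa$. So an accidental match has probability at most $3e^\kappa2^{-s}\le0.05$.

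In both cases the error is at most $0.15$. A majority vote over $\lceil CL\rceil$ independent seeds reduces it to $\alpha/2$. The total number of bits is at most
\[
CL(1+K)\le CL+CL^5V/(n_*\psi^4).
\]
This proves (i).

The proof of Theorem \ref{thm:est} used only \eqref{eq:phi}, the events (a) and (b), and the size of the digest. In the present setting \eqref{eq:phi} is immediate, (a) follows from Hoeffding's inequality, and the rest follows from (i). This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:genlb}]
Let $h=13\psi$ as before.

(i) Choose $V$ events for which all patterns are possible, and one sample point for each pattern. For $\theta\in\bbR^V$, let $P_\theta$ be the law of the point with pattern $(I\{v_j>0\})_{j\le V}$, where $v\sim N_V(\theta,I)$. Apply Lemma \ref{lem:lb} in dimension $V$ with $\sigma=n_*^{-1/2}$. The holder of $Y'=\theta'+\sigma\xi$ draws independent standard Gaussian vectors $z_1,\ldots,z_{n_*}$ with average $\bar z$. The vectors $Y'+z_t-\bar z$ are then i.i.d.\ $N_V(\theta',I)$, and they give a sample from $P_{\theta'}$.

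With probability at least $0.95$ we have $|\theta_j|\le1$. On this event, adding $he_j$ changes the probability of the $j$th event by at least $0.18h\ge\psi$, because the standard normal density exceeds $0.18$ on $[-1.22,1.22]$. As in the proof of Theorem \ref{thm:lb}, we conclude that $1/4\le3h\sqrt{n_*(S+1)/V}$.

(ii) Take the coordinatewise signs of the Gaussian vectors in the proof of Theorem \ref{thm:lb}. Two centered jointly Gaussian variables with correlation $\rho$ have equal signs with probability $1/2+\pi^{-1}\arcsin\rho$. The correlation between $f_k$ and $(\theta f+z)_i$ is $\theta_{ik}/(1+|\theta_i|_2^2)^{1/2}$. Its derivative in $\theta_{ik}$ is at least $(1+|\theta_i|_2^2)^{-3/2}$, which exceeds $1/4$ when $|\theta_i|_2\le1+h$. So on the event $|\theta_i|_2\le1$, the two sign distributions satisfy $\Delta_\calE\ge h/(4\pi)\ge\psi$. The rest of that proof is unchanged, and $D_{p,\psi}=p/\psi^2$ when $\psi^2\ge1/p$.
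\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ak} Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. \emph{Proceedings of FOCS}.

\bibitem{amn} Andoni, A., Malkin, T. and Nosatzki, N. S. (2019). Two party distribution testing: communication and security. \emph{Proceedings of ICALP}.

\bibitem{as} Assouad, P. (1983). Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33.

\bibitem{bcl} Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae} 115.

\bibitem{bjks} Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences} 68.

\bibitem{bho} Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research} 21.

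\bibitem{br} Braverman, M. and Rao, A. (2014). Information equals amortized communication. \emph{IEEE Transactions on Information Theory} 60.

\bibitem{bun} Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{Proceedings of STOC}.

\bibitem{clx} Cai, T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \emph{Journal of the American Statistical Association} 108.

\bibitem{ds} Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{Proceedings of COLT}. arXiv:1803.01420.

\bibitem{dsz} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.

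\bibitem{dps} Dud\'ik, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{Journal of Machine Learning Research} 8.

\bibitem{dnt} Dwork, C., Nikolov, A. and Talwar, K. (2015). Efficient algorithms for privately releasing marginals via convex relaxations. \emph{Discrete and Computational Geometry} 53.

\bibitem{ghps} Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

\bibitem{hr} Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{Proceedings of FOCS}.

\bibitem{kll} Kim, J., Lee, K. and Lin, L. (2024). Bayesian optimal change point detection in high-dimensions. arXiv:2411.14864.

\bibitem{lld} Lee, K., Lin, L. and Dunson, D. (2021). Maximum pairwise Bayes factors for covariance structure testing. \emph{Electronic Journal of Statistics} 15.

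\bibitem{lyl} Lee, K., You, K. and Lin, L. (2024). Bayesian optimal two-sample tests for high-dimensional Gaussian populations. \emph{Bayesian Analysis} 19. arXiv:2112.02580.

\bibitem{rya} Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

\bibitem{ss} Saks, M. and Sun, X. (2002). Space lower bounds for distance approximation in the data stream model. \emph{Proceedings of STOC}.

\bibitem{sa} Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13.

\bibitem{ve} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{wz} Wyner, A. D. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Transactions on Information Theory} 22.

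\end{thebibliography}

\end{document}
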